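# A Bit-Flipping Proof of the Scaling Law for Peer-Grading

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large online courses often ask students to grade one another. Shah, Bradley, Balakrishnan, Parekh, Ramchandran and Wainwright established a limit on this practice: if each student grades a bounded number of submissions, then every algorithm mis-grades a constant fraction of the class in expectation. Their model allows adaptive assignments, help from instructors, and correlation between a student's grade and her skill as a grader.

This paper gives a short proof of that law. Reversing one student's true grade, together with the correctness of each peer-grade she received, changes nothing that the algorithm sees. This observation and the inequality of arithmetic and geometric means give the theorem, with a better constant than the original proof.

The original proof tacitly requires that a failing student can be an imperfect grader. We state this condition explicitly, and we show by a separate argument that the law is false without it.

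## INTRODUCTION

Peer-grading supplies a course with as many graders as it has students. The main result of Shah et al. [7, Theorem 1] is that this supply is not enough to make the error rate vanish as the course grows. That lower bound is our subject. We do not revisit the companion results of [7] on clustering.

The difficulty is that information about one student arrives by many routes. Her peers grade her, their other reports reveal their reliability, and her own grading is evidence about her true grade. An adaptive algorithm may use all of this when it makes the next assignment.

The proof in [7], the only earlier one we know for this model, treats these routes in turn. It isolates the submissions that received few grades and samples two of them. It bounds the chance that an imperfect grader is mistaken for a perfect one, and uses this to bound the chance that the two submissions receive matching grades. It then accounts for the grading done by their two authors.

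Related lower bounds appear in crowdsourcing. Karger, Oh and Shah [4] and Khetan and Oh [5] treat adaptive assignment for a worst-case population of workers. Their workers cannot be selected or recalled, and their reliabilities are independent of the unknown labels, so those theorems do not cover the present model. From [4] we take the plan of bounding each item's conditional error probability and then applying convexity to the budget.

Our contribution is one symmetry that handles all the routes at once. We draw every grading error in advance and condition on everything the algorithm saw. Its observations then become a fixed list of equations in at most two bits each, and reversing a student's grade together with the error bits attached to it preserves those equations. No grader's reliability is estimated, no second student is needed, and no submissions are set aside for having many grades.

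The ingredients are classical. Changing one coordinate at a time is the idea of Assouad's lemma [2], applied to adaptive measurements in [1]. Drawing the noise in advance is a standard device for adaptive algorithms. The fact that changing a few bits costs a bounded factor in probability is the finite-energy property of percolation theory [6]. We borrow these ideas, but the proof of the lower bound invokes no result from these works.

## THE SCALING LAW FOR PEER-GRADING

The theorem below is [7, Theorem 1], with its implicit condition on the parameters written out.

**THEOREM 1.** *A course has $d$ independent students with one submission each. Each true grade is 'pass' or 'fail' with equal probability. A student is an imperfect grader with probability $\gamma\in(0,1]$ and a perfect grader otherwise. Given that she passes, she is a perfect grader with probability $\rho\in[0,1)$. Perfect graders and instructors never err, and an imperfect grader errs independently on each assignment with probability $q\in(0,1/2)$. Assume that a failing student can be an imperfect grader, that is, $2\gamma+\rho>1$.*

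*An algorithm may request up to $k\ge1$ grades from each student, and instructor grades for up to $\alpha d$ submissions, where $\alpha\in[0,1)$. It may know the parameters, use randomness, base each request on all earlier answers, and send a submission to any number of graders. It then outputs a final grade for every submission.*

*There is a number $\lambda\in(0,1]$, depending only on $k,q,\gamma,\rho$, such that every such algorithm mis-grades, in expectation, at least*

$$\frac{1-\alpha}{2}\,\lambda^{1+\frac{k}{1-\alpha}}\;d$$

*students.*

We now comment on the hypothesis and on the strength of the bound. The probability that a failing student is an imperfect grader equals $2\gamma+\rho-1$, so every consistent choice of parameters has $2\gamma+\rho\ge1$. Only equality is excluded. The proof in [7] excludes it too, because its final bound contains a division by $1+\rho-2(1-\gamma)$, which is the same quantity. The condition holds automatically when grading skill is uncorrelated or positively correlated with passing, since then $\rho\ge1-\gamma$.

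The proof gives somewhat more than the statement. The bound holds conditionally on every possible sequence of observations, so even a fortunate run leaves the algorithm with linearly many expected errors.

**REMARK 1.** *The scaling law needs only $\lambda>0$, but the constant can be made explicit. Put $b=\min\{1-\rho,\,2\gamma+\rho-1\}$ and $M=(1-b)/b$. The number $\lambda$ in the proof satisfies*

$$\lambda\;\ge\;\frac{q}{1-q+M(1-q)^{1-k}}\;\ge\;\theta:=\frac{q^k}{M+q^{k-1}}.$$

*The appendix of [7] obtains the fraction $\frac{1-\alpha}{4}\,q^k\,\theta^{2k/(1-\alpha)}$. Since $1+\frac{k}{1-\alpha}\le\frac{2k}{1-\alpha}$, the fraction in Theorem 1 is always larger. For $k=3$ and $q=1/4$, with no perfect graders or instructors, it is $1/162$ rather than $4^{-10}$.*

## BREAKING THE LAW ON THE BOUNDARY

This section shows that the condition $2\gamma+\rho>1$ cannot be removed. It plays no part in the proof of Theorem 1.

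Read literally, the statement in [7] allows $2\gamma+\rho=1$, for example $\gamma=1/2$ and $\rho=0$. Every failing student is then a perfect grader. Once identified, she can grade two further submissions without error, and on average one of their authors also fails and can continue the work. Using certified people to certify others is a familiar strategy in problems about knights and spies (see, e.g., [8]). Algorithm 1 applies it here, for $k\ge2$ and large $d$.

**Algorithm 1** A relay of certified graders

- Put $s=\lceil d^{2/3}\rceil$ and $r=\lceil d^{1/6}\rceil$. Call the last $sr$ students helpers.
- Give each of the first $s$ submissions to its own group of $r$ helpers, and take the majority as its final grade.
- For $t=s,s+1,\dots,d-sr-1$, choose one of the first $t$ students whose final grade is 'fail' and who has given fewer than two grades. Take her report on submission $t+1$ as final. If there is no such student, stop.
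- Assign all remaining final grades arbitrarily.

**THEOREM 2.** *In the model of Theorem 1, suppose instead that $2\gamma+\rho=1$. If $k\ge2$, the expected fraction of students mis-graded by Algorithm 1, which uses no instructors, tends to zero as $d\to\infty$. If $k=1$ and $\alpha>1/2$, a variant of the algorithm achieves the same.*

For $k\ge2$, therefore, Theorem 1 covers exactly the parameters for which the scaling law is true. We make no claim about the boundary case with $k=1$ and $\alpha\le1/2$, where the proof in [7] also gives no bound.

## CONCLUSIONS

The scaling law for peer-grading follows from a symmetry of the observations. A submission seen only by $n$ peers always has a second explanation, with the opposite true grade, that differs from the first in $n+1$ hidden bits. The grading budget keeps $n$ bounded on average, so these second explanations keep a constant share of the probability. When some patterns of hidden bits are impossible, as on the boundary, the law itself can fail.

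## APPENDIX: PROOFS

**PROOF OF THEOREM 1.**
By conditioning on the algorithm's own random choices, we may assume that it is deterministic. Write grades as bits, and let $\oplus$ denote addition modulo 2.

Before grading starts, draw for each student $j$ a *record* $(x_j,e_{j1},\dots,e_{jk})\in\{0,1\}^{k+1}$. Here $x_j$ is her true grade, and $e_{j\ell}=1$ means that the $\ell$-th grade she gives will be wrong. Every record has positive probability, because a student with either true grade can be imperfect. Let $\lambda\in(0,1]$ be the smallest ratio between the probabilities of two records that differ in one bit. Let $\omega$ be the list of all $d$ records. Since the records are independent,

$$\text{flipping $m$ bits of $\omega$ multiplies its probability by at least $\lambda^m$.}\tag{1}$$

Fix a possible *transcript* $T$, meaning the ordered list of all requests and their answers. It determines the final grades, the set $U$ of submissions that no instructor graded, and the number $n_i$ of peer-grades given to each submission $i$. Each request is determined by the earlier answers, so $\omega$ produces $T$ if and only if it satisfies one equation for each entry of $T$:

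$$
\begin{aligned}
x_i\oplus e_{j\ell}&=y &&\text{if student $j$, as her $\ell$-th grade, gave $y$ to submission $i$;}\\
x_i&=y &&\text{if an instructor gave $y$ to submission $i$.}
\end{aligned}
$$

Take $i\in U$, and flip $x_i$ together with the $n_i$ error bits that share an equation with it. Each error bit occurs in at most one equation, so all the equations remain true. Among the lists $\omega$ that produce $T$, this flip is therefore a bijection from those in which $i$ is graded correctly to those in which $i$ is mis-graded. Writing $p_i=\Pr(i\text{ is mis-graded}\mid T)$, we get from (1) that

$$p_i\ge\lambda^{n_i+1}(1-p_i),\qquad\text{and hence}\qquad p_i\ge\tfrac12\lambda^{n_i+1}.$$

Finally, $\sum_i n_i\le kd$ and $|U|\ge(1-\alpha)d$. The inequality of arithmetic and geometric means gives

$$\sum_{i\in U}p_i\;\ge\;\frac{\lambda}{2}\sum_{i\in U}\lambda^{n_i}\;\ge\;\frac{\lambda}{2}\,|U|\,\lambda^{kd/|U|}\;\ge\;\frac{1-\alpha}{2}\,\lambda^{1+\frac{k}{1-\alpha}}\,d.$$

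Averaging over $T$ proves the theorem. □

**PROOF OF REMARK 1.**
Let $b_x\in[b,1]$ be the probability that a student with true grade $x$ is imperfect. For $e\in\{0,1\}^k$ with $|e|$ ones, put $g(e)=q^{|e|}(1-q)^{k-|e|}$. Then

$$\frac{2\Pr(x,e)}{g(e)}=\begin{cases}b_x,&e\ne0,\\ b_x+(1-b_x)(1-q)^{-k},&e=0.\end{cases}$$

Both values lie between $b$ and $b+(1-b)(1-q)^{-k}$. Flipping one bit of the record multiplies $g(e)$ by at least $q/(1-q)$. Using $q<1-q$ in the last inequality, we obtain

$$\lambda\ge\frac{q}{1-q}\cdot\frac{b}{b+(1-b)(1-q)^{-k}}=\frac{q}{1-q+M(1-q)^{1-k}}\ge\frac{q}{1+Mq^{1-k}}=\theta.$$

□

**PROOF OF THEOREM 2.**
We use Hoeffding's inequality [3]: if $S$ is a sum of $n$ independent $\{0,1\}$-valued variables and $a>0$, then each of the events $S\ge\mathbb ES+a$ and $S\le\mathbb ES-a$ has probability at most $\exp(-2a^2/n)$.

Let $k\ge2$. The helpers err independently, each with probability $\gamma q\le q$. The probability that any of the first $s$ majorities is wrong or tied is thus at most $s\exp(-2(1/2-q)^2r)$.

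Suppose that all these majorities are correct. By induction, every grader chosen in the relay truly fails, is therefore perfect, and reports correctly. Let $F_t$ be the number of truly failing students among the first $t$. If the relay stops at step $t$, then these students have given two grades each, and $t-s$ relay grades have been given in all. Hence $F_t=t/2-s/2$.

Unconditionally, $F_t$ is binomial with parameters $t$ and $1/2$, so this equality has probability at most $\exp(-s^2/(2d))$. If the majorities are correct and the relay never stops, only helpers can be mis-graded. By a union bound, the expected fraction mis-graded is at most

$$\frac{sr}{d}+s\exp\!\big(-2(1/2-q)^2r\big)+d\exp\!\Big(-\frac{s^2}{2d}\Big),$$

which tends to zero.

Now let $k=1$ and $\alpha>1/2$. Have the instructors grade the first $s=\lfloor\alpha d\rfloor$ submissions, and run the relay through the rest of the class with one grade per failing student. A stop at step $t$ forces $F_t=t-s\le t/2-(s-d/2)$. For large $d$, the probability of any stop is at most $d\exp(-2(s-d/2)^2/d)$, which tends to zero. If there is no stop, every final grade is correct. □
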